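# Equivalence of List Programs with Two Recursive Calls Is Undecidable over Unbounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *branching list programs*: total functional programs that recurse on the tail of a list of data items and concatenate the returned lists without examining them. Alur and Černý showed that equivalence is in PSPACE when each step makes at most one recursive call. We prove that, over an infinite data domain, allowing a second call makes equivalence undecidable. This holds for programs that have four data arguments, compare data only for equality, use no accumulators, and use every returned list exactly once. Reachability for branching programs remains in PSPACE, and their equivalence is decidable over every finite data domain. The proof expresses a conjunction of arbitrarily many conditions by concatenation alone, and uses a conjunction of $n$ conditions to certify the construction of one with $n+1$. We also show that equivalence is decidable for programs with one data argument, even over ordered data.

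## 1 Introduction

We ask how far the decidability of equivalence for single-pass list programs extends. Alur and Černý [1] consider lists whose items consist of a tag from a finite set and a value from an infinite ordered domain. They give a PSPACE algorithm for the equivalence of functional programs that traverse such a list recursively. One of their restrictions is that each step makes at most one recursive call. It excludes the expression

```
append (f (tail l) a1) (f (tail l) a2)
```

which is the usual way to enumerate the pairs or the subsequences of a list.

There are good reasons to expect this expression to be harmless. Both calls read only the tail, and neither can influence the other. Each branch of the recursion is therefore a run of a register automaton, and reachability stays in PSPACE. This sets the extension apart from two-way traversal and from multiple traversing pointers, for which already reachability is undecidable [1]. Moreover, over a finite data domain such programs are HDT0L systems, whose equivalence is decidable [8].

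We show that equivalence over an infinite data domain is nevertheless undecidable (Theorem 1). Four data arguments and equality tests suffice, and the expression above is the only form of recursion used beyond tail calls. The bound of one recursive call in [1] thus cannot be raised. With a single data argument, equivalence is decidable for any number of calls (Theorem 2). We do not settle the cases of two and three data arguments.

The first difficulty is that a reduction needs two outputs that differ only if *all* of unboundedly many checks succeed. Concatenation naturally gives the opposite: a difference arises if *some* branch produces one. In a free group, nested commutators would compute the conjunction, but lists have no inverses. For every $n$, we construct two words whose letters are each kept or erased according to one of $n$ bits. The resulting words differ exactly when all the bits are true.

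The second difficulty is to generate these words with a fixed program. Our program builds them by following instructions in its input, and the instructions may be wrong. We therefore divide the input into stages. The words for $n$ bits check the instructions for $n+1$ bits, and at the first wrong stage the two outputs become equal, whatever follows.

## 2 Branching list programs

### 2.1 Definition

Fix an infinite totally ordered set $D$ of data values. A *list* over a finite set $\Sigma$ of tags is a finite sequence of *items* $(\sigma,d)\in\Sigma\times D$.

A *branching program* $P$ with $k$ data arguments has input tags $\Sigma$, output tags $\Gamma$, a finite set $Q$ of control values, and an initial value $q_0\in Q$. A control value stands for the Boolean and tag arguments of a recursive function. The program defines lists $f_q(w;x_1,\dots,x_k)$ over $\Gamma$ by recursion on $w$:

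- For $w=\varepsilon$, the right-hand side is a fixed sequence of items $(\gamma,x_i)$, depending on $q$.
- For $w=(\sigma,d)w'$, a right-hand side is selected according to $q$, $\sigma$ and the order type of $(d,x_1,\dots,x_k)$. It is a concatenation of items $(\gamma,z)$ and calls $f_{q'}(w';z_1,\dots,z_k)$, where $z$ and the $z_i$ are among $d,x_1,\dots,x_k$.

We put $[\![P]\!](\varepsilon)=\varepsilon$. For nonempty $w$ with first data value $d$, we put $[\![P]\!](w)=f_{q_0}(w;d,\dots,d)$. The function $[\![P]\!]$ is total, and two programs are *equivalent* if they define the same function.

An order-preserving renaming of the input values renames the output in the same way. Every finite order embeds in $D$, so equivalence does not depend on the choice of $D$.

A program is *plain* if it compares data only for equality, returns $\varepsilon$ at the end of the list, and has only four forms of right-hand side: $\varepsilon$, one item, one call, or the concatenation of two calls.

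### 2.2 Example

The following function has one data argument. Called with `fixed` false, it lists for each item the later items with a smaller value.

```
letrec inv = fun l:list. fun fixed:bool. fun x:data.
  if (isnil l) then nil
  else if fixed then
    (if (head l).data < x
     then (cons (head l) (inv (tail l) true x))
     else (inv (tail l) true x))
  else (append (inv (tail l) true (head l).data)
               (inv (tail l) false x))
```

Only the last expression falls outside the class of [1].

### 2.3 Properties

The next three observations are not used in the undecidability proof, but they show what it has to overcome.

**Proposition 1.** *Whether some input leads to a call with a given control value is decidable in polynomial space.*

*Proof.* Take $D=\mathbb Q$. Guess the input and one branch of the recursion step by step, storing only the control value and the order type of the arguments. ∎

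**Proposition 2.** *Equivalence on lists whose values lie in a given finite set is decidable.*

*Proof.* Regard the finitely many calls $(q,x_1,\dots,x_k)$ and output items as letters. Each input item gives a morphism that replaces calls by right-hand sides, and the end of the list gives a final morphism. For each choice of the first item, we obtain an instance of HDT0L sequence equivalence. This problem asks whether two such systems of morphisms produce the same word for every sequence of indices, and it is decidable [8]. ∎

**Proposition 3.** *Given two programs and $u\in\Gamma^+$, it is decidable whether, on every input, $u$ occurs equally often as a subsequence of the tags of the two outputs.*

*Proof.* Consider a sequence of triples $(q,\bar x,v)$ in which the words $v\in\Gamma^+$ have total length at most $|u|$. Associate with it the function of $w$ that multiplies the numbers of occurrences of each $v$ in $f_q(w;\bar x)$. Expanding the right-hand sides writes this function as a finite linear combination of such functions of the tail. The combination depends only on tags and order types. Hence the count of $u$ is computed by a weighted register automaton over $(\mathbb Q,<)$ that does not guess values. Equivalence of these automata is decidable [5]. ∎

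## 3 Conjunction by concatenation

### 3.1 Guards and switches

Fix $n\ge1$ and Boolean variables $p_1,\dots,p_n$. The literals $p_j$ and $\neg p_j$ have *index* $j$. For each literal $\ell$ and each letter $c\in\{a,b\}$, the alphabet $\Delta_n$ contains a *guard* $\langle\ell,c\rangle$ and a *switch* $[\ell,c]$. Both have the index of $\ell$.

An assignment $\beta$ to the variables defines a morphism $\mathrm{val}_\beta:\Delta_n^*\to\{a,b\}^*$:

- The guard $\langle\ell,c\rangle$ has value $c$ if $\ell$ is true, and $\varepsilon$ otherwise.
- The switch $[\ell,c]$ of index $j$ is *on* if $p_1,\dots,p_{j-1}$ and $\ell$ are all true. Its value is the letter other than $c$ if it is on, and $c$ otherwise.

Thus a guard depends on one variable, whereas a switch may depend on many. For a word $u=c_1\cdots c_s$, write

$$\langle\ell,u\rangle=\langle\ell,c_1\rangle\cdots\langle\ell,c_s\rangle,\qquad \overline u=\langle p_1,u\rangle\langle\neg p_1,u\rangle .$$

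The word $\overline u$ has value $u$ under every assignment.

We eliminate switches by re-encoding the letters. Put $r=n^2$ and define the morphism $h$ by

$$h(a)=a^r\,b\,a^{r+1},\qquad h(b)=a^{r+1}\,b\,a^r .$$

The two images are reversals of each other. Changing one into the other amounts to moving the $b$ by one position.

For a literal $\ell$ of index $j$, put $t=j(j-1)/2$. Let $E_j=[p_{j-1},a]$ if $j>1$, and $E_1=\overline b$. Define

$$W_\ell=\Big(\prod_{i=1}^{j-1}\langle\neg p_i,a^{j-i}\rangle\,[\neg p_i,a]\Big)\ \langle\ell,a\rangle\ E_j\ \langle\neg\ell,a\rangle\ \prod_{i=1}^{j-1}\langle p_i,a^{j-i}\rangle ,$$

with products taken in increasing order of $i$. Define a morphism $g:\Delta_n^*\to\Delta_n^*$ by

$$g(\langle\ell,c\rangle)=\langle\ell,h(c)\rangle,\qquad g([\ell,a])=\overline{a^{r-j+1}}\ W_\ell\ \overline{a^{r-t}},$$

and let $g([\ell,b])$ be the reversal of $g([\ell,a])$.

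For example,

$$W_{p_2}=\langle\neg p_1,a\rangle\,[\neg p_1,a]\,\langle p_2,a\rangle\,[p_1,a]\,\langle\neg p_2,a\rangle\,\langle p_1,a\rangle$$

has value $aaba$ when $p_1$ and $p_2$ are both true, and $abaa$ in the other three cases.

**Lemma 1.** *For every assignment $\beta$, we have $\mathrm{val}_\beta\circ g=h\circ\mathrm{val}_\beta$.*

*Proof.* The identity is immediate on guards. Consider a switch $[\ell,a]$ of index $j$. Let $z=1$ if it is on, and $z=0$ otherwise.

The guards displayed in $W_\ell$ come in complementary pairs, so together they contribute exactly $t+1$ letters, all equal to $a$. The remaining $j$ factors, namely $[\neg p_i,a]$ for $i<j$ and $E_j$, contribute one letter each. We locate the letters $b$.

- Suppose that some variable among $p_1,\dots,p_{j-1}$ is false, and let $p_i$ be the first one. Then $z=0$, and the only $b$ comes from $[\neg p_i,a]$. Before it, the earlier switches contribute $i-1$ letters, the factor $\langle\neg p_i,a^{j-i}\rangle$ contributes $j-i$, and the earlier guards contribute none. The total is $j-1$.
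- Suppose that $p_1,\dots,p_{j-1}$ are true. Then the only $b$ comes from $E_j$. Before it, the switches contribute $j-1$ letters, the guard $\langle\ell,a\rangle$ contributes $z$, and the other guards contribute none.

In both cases $\mathrm{val}_\beta(W_\ell)=a^{j-1+z}\,b\,a^{t+1-z}$. Therefore

$$\mathrm{val}_\beta(g([\ell,a]))=a^{r+z}\,b\,a^{r+1-z}=h(\mathrm{val}_\beta([\ell,a])).$$

Every symbol has a value of length at most one, so $\mathrm{val}_\beta$ commutes with reversal. Reversal exchanges $h(a)$ and $h(b)$, which gives the identity for $[\ell,b]$. ∎

Write $\mathbf 1$ for the assignment that makes every variable true, and put

$$U^n_a=g^n(\overline a),\qquad U^n_b=g^n([p_n,a]).$$

**Lemma 2.** *The words $U^n_a$ and $U^n_b$ consist of guards only. Under every assignment $\beta$, their values are rearrangements of each other. The values differ if and only if $\beta=\mathbf 1$.*

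*Proof.* The image of a guard under $g$ contains only guards. All switches in the image of a switch of index $j$ have index below $j$. Hence no switch remains after $n$ applications.

By Lemma 1, the value of $U^n_a$ is always $h^n(a)$. The value of $U^n_b$ is $h^n(b)$ if $\beta=\mathbf 1$, and $h^n(a)$ otherwise. The words $h(a)$ and $h(b)$ are distinct rearrangements of each other. So $h$ is injective, and $h^n(a)$ and $h^n(b)$ are also distinct rearrangements of each other. ∎

### 3.2 Scripts

Our program will obtain $U^n_c$ by rewriting. Extend $\Delta_n$ by a primed copy of itself and by two *start symbols* $S_a,S_b$ of index 1. Each symbol is now specified by its index and by a *kind* from a finite set that does not depend on $n$. For instance, the kind of a guard records its letter and the sign of its literal.

Applying a *rule* $A\to u$ to a word replaces every occurrence of $A$ by $u$. The *$n$-th script* is the following sequence of rules.

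1. The rules $S_a\to\overline a$ and $S_b\to[p_n,a]$.
2. Then $n$ rounds. Each round consists of the rules $A\to g(A)'$ for all $A\in\Delta_n$, followed by the rules $A'\to A$ for all $A\in\Delta_n$.

Here $g(A)'$ is $g(A)$ with every symbol primed. Each round has the effect of $g$, so the script turns $S_c$ into $U^n_c$.

## 4 Tables and monitors

### 4.1 Tables

Fix a Turing machine $M$, to be run on the empty input. We build a deterministic machine $L$ that works on a tape of $n$ cells, for any $n\ge1$. Initially the tape is blank except for marks on the two end cells, and the head is on cell 1.

Some states of $L$ are labelled by a *command*: $\mathsf{open}(\kappa)$, $\mathsf{put}(\kappa)$ or $\mathsf{close}$, where $\kappa$ is a kind. A configuration with a labelled state *issues* that command at the cell under the head.

The machine $L$ goes through the $n$-th script. For a rule $A\to A_1\cdots A_s$, it issues $\mathsf{open}$ for $A$, then $\mathsf{put}$ for $A_1,\dots,A_s$ in order, and then $\mathsf{close}$. A command for a symbol of kind $\kappa$ and index $i$ has parameter $\kappa$ and is issued at cell $i$. No other commands are issued. Finally, $L$ halts in state $\mathsf{yes}$ if $M$ halts within $n$ steps and $n$ cells, and in state $\mathsf{no}$ otherwise.

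Enumerating the script needs a fixed number of counters with values $O(n^2)$. These fit in $n$ cells over a sufficiently large alphabet that does not depend on $n$. Thus $L$ exists and can be constructed from $M$.

Write configurations of $L$ as words of length $n$ over a finite alphabet $\Lambda$, attaching the state to the scanned cell. The *window* at a position of a word is the triple formed by the left neighbour, the letter itself and the right neighbour, with endmarkers in place of missing neighbours. There is a function $\mathit{next}$ from windows to $\Lambda$ that gives the content of a cell after one step of $L$.

We use windows as tags. A *block* is any list tagged by windows. A *row* is a block whose tags are the successive windows of a word in $\Lambda^+$. A tag shows whether its item is first or last in a row. It *carries* a command if its middle letter contains a state labelled by that command.

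For pairwise distinct values $d_1,\dots,d_n$, the *table* $T(d_1,\dots,d_n)$ is the concatenation of the rows for the successive configurations of $L$ on $n$ cells, from the initial one to the halting one. Every row has the data values $d_1,\dots,d_n$, in this order.

### 4.2 Monitors

Call a block *tidy* if it satisfies the following conditions.

- It is a nonempty concatenation of rows.
- Its first row spells the initial configuration of that length.
- Its last row, and no other, contains a halting state.
- If $\tau,\tau'$ are the last tags of two consecutive rows, then the middle letter of $\tau'$ is $\mathit{next}(\tau)$.

Tidiness is a regular property of the tags.

Given distinct $d_1,\dots,d_n$, we define $n$ *monitors*. Monitor $i$ accepts a block $B$ if the following hold.

1. $B$ is tidy.
2. No item with value $d_i$ is last in its row, and every such item is followed by an item with value $e_i$. Here $e_i=d_{i+1}$ for $i<n$, and $e_n$ is the value following the first occurrence of $d_n$ in $B$.
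3. If $i=1$, every row starts with value $d_1$. If $i=n$, every item immediately following an occurrence of $d_n$ is last in its row.
4. If $\tau,\tau'$ are the tags at two consecutive occurrences of $d_i$, then the middle letter of $\tau'$ is $\mathit{next}(\tau)$.

A single deterministic automaton with two data registers and equality tests implements all the monitors, for all $n$. It starts with $d_i$ in the first register and with two flags telling whether $i=1$ and whether $i=n$. If $i<n$, the second register starts with $d_{i+1}$. If $i=n$, the automaton loads $e_n$ into it during the scan.

**Lemma 3.** *All $n$ monitors accept $B$ if and only if $B=T(d_1,\dots,d_n,e)$ for some $e\notin\{d_1,\dots,d_n\}$.*

*Proof.* Such a table satisfies all four conditions for every $i$.

Conversely, suppose that all the monitors accept. Each row starts with $d_1$ by condition 3, continues with $d_2,\dots,d_n,e_n$ by condition 2, and ends there by condition 3. Since $e_n$ occurs last in a row, condition 2 shows that it differs from every $d_i$.

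Thus $d_i$ occurs exactly in column $i$. Condition 4 enforces $\mathit{next}$ in the first $n$ columns, and tidiness enforces it in the last. The first row is initial, so by induction the rows spell the successive configurations of $L$ on $n+1$ cells. By tidiness, they end exactly at the halting configuration. ∎

We also use an *initial monitor*, which accepts exactly the tables $T(d)$ with one column. It checks a fixed sequence of tags, stores the first value, and compares the other values with it.

## 5 Decision Problems

### 5.1 The programs

We construct plain programs $P_a$ and $P_b$ from $M$. The input tags are the windows, a separator $\#$ and a terminator $\mathsf{end}$. The output tags are $a$ and $b$. Each call holds the following information.

- A *check*: the state of a monitor, its registers $x,y$, and an expected verdict, which is accept or reject.
- A *symbol*: a kind, data arguments $x',y'$, and flags *first*, *last* and *pending*. The value $x'$ represents the index of the symbol.
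- A mode, *idle* or *active*, and a bit recording whether $\mathsf{yes}$ has occurred in the current block.

There are four data arguments, and everything else is finite. The program $P_c$ starts idle with symbol $S_c$, running the initial monitor and expecting acceptance. At the end of the list, every call returns $\varepsilon$.

*Window items.* On an item $(\tau,d)$, the call advances its monitor and updates the $\mathsf{yes}$ bit. If *pending* is set, it assigns $y':=d$ and clears that flag. Then:

1. If $\tau$ carries $\mathsf{open}(\kappa)$, the symbol has kind $\kappa$, and either it is a start symbol or $x'=d$, the call becomes active and continues on the tail.
2. If $\tau$ carries $\mathsf{put}(\kappa)$ and the call is active, it returns the concatenation of two calls on the tail. The right call continues unchanged. The left call has the same check and $\mathsf{yes}$ bit, is idle, and holds a new symbol of kind $\kappa$ with $x'=y'=d$. Its flags *first* and *last* are read from $\tau$, and *pending* is set exactly when *last* is not.
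3. If $\tau$ carries $\mathsf{close}$ and the call is active, it returns $\varepsilon$.
4. In every other case, the call continues on the tail.

*Separators and terminators.* On an item tagged $\#$ or $\mathsf{end}$, the call returns $\varepsilon$ unless its monitor gives the expected verdict and its symbol is an unprimed guard. Suppose that both conditions hold, and let $c$ be the letter of the guard.

5. On $\#$, the call continues idle with symbol $S_c$, a cleared $\mathsf{yes}$ bit and a new check. The new monitor is initialized from the old $x',y'$, *first* and *last*. The expected verdict is accept if the literal of the guard is positive, and reject otherwise.
6. On $(\mathsf{end},d)$, the call returns $(c,d)$ if the literal is positive and the $\mathsf{yes}$ bit is set. Otherwise it returns $\varepsilon$.

Only case 6 produces an item, so both programs return $\varepsilon$ on inputs without $\mathsf{end}$. Every other input has the form

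$$B_1\ \#\ B_2\ \#\ \cdots\ \#\ B_m\ (\mathsf{end},d)\ w',$$

where the $B_n$ are blocks and $w'$ is never read. Fix such an input.

Consider an idle call with symbol $S_c$ at the beginning of $B_n$. All its descendants within $B_n$ run the same check. That check has no effect before the end of the block, where it is tested and discarded. Also, a start symbol makes no use of its old $x',y'$ or flags, and $\mathsf{put}$ overwrites them. Hence there is a list $F^n_c$, depending only on $n$, $c$ and the input, such that

> the call returns $F^n_c$ if its monitor gives the expected verdict on $B_n$, and $\varepsilon$ otherwise. $\qquad(*)$

This holds whether or not the blocks are tables.

**Lemma 4.** *Suppose that $B_n=T(d_1,\dots,d_n)$, and let $c\in\{a,b\}$.*

1. *If $n<m$, then $F^n_c=\varphi(\mathrm{val}_\beta(U^n_c))$. Here $\beta$ makes $p_i$ true exactly when monitor $i$ accepts $B_{n+1}$, and $\varphi$ is the morphism $a\mapsto F^{n+1}_a$, $b\mapsto F^{n+1}_b$.*
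2. *If $n=m$ and $B_n$ contains $\mathsf{yes}$, then $F^n_c$ has the tags $\mathrm{val}_{\mathbf 1}(U^n_c)$ and all its values equal $d$. If $n=m$ and $B_n$ does not contain $\mathsf{yes}$, then $F^n_c=\varepsilon$.*

*Proof.* Unfold the recursion simultaneously in all branches, one item of $B_n$ at a time. No item is output within the block, so we always have a concatenation of calls. Their symbols form a word, initially $S_c$.

Suppose that all calls are idle when the commands for a rule $A\to A_1\cdots A_s$ begin. Since the $d_i$ are distinct, $\mathsf{open}$ activates exactly the calls holding $A$. Each $\mathsf{put}$ inserts an idle call immediately to the left of every active call, and $\mathsf{close}$ deletes the active calls. The rule has now been applied, and all calls are idle again.

By induction, the calls at the end of $B_n$ spell $U^n_c$, which consists of guards. A call holding a guard of index $i$ was created in column $i$. So it has $x'=d_i$ and the correct flags. If $i<n$, it obtained $y'=d_{i+1}$ from the next item.

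If $n<m$, a call holding $\langle\ell,c'\rangle$ of index $i$ therefore enters $B_{n+1}$ with symbol $S_{c'}$ and monitor $i$. It gets the expected verdict exactly when $\ell$ is true under $\beta$. By $(*)$, it returns $\varphi(\mathrm{val}_\beta(\langle\ell,c'\rangle))$. Concatenating these results proves the first statement. The second follows from case 6. ∎

### 5.2 Undecidability with four data arguments

**Theorem 1.** *Over an infinite data domain, equivalence of plain branching programs with four data arguments is undecidable, and is $\Pi^0_1$-complete. This holds with two input tags and two output tags, and for pairs of programs whose outputs are rearrangements of each other on every input.*

*Proof.* Inequivalence is recursively enumerable, since we can try all tag sequences and order types of inputs. We show that $P_a$ and $P_b$ are equivalent if and only if $M$ does not halt.

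Fix an input with blocks $B_1,\dots,B_m$ as above. Let $k\le m$ be maximal such that, for some distinct $d_1,\dots,d_k$,

$$B_n=T(d_1,\dots,d_n)\qquad\text{for all } n\le k.$$

If $k=0$, the initial monitor rejects and both outputs are empty. Otherwise the outputs are $F^1_a$ and $F^1_b$. We first compare $F^k_a$ with $F^k_b$.

- If $k<m$, then some monitor rejects $B_{k+1}$, by Lemma 3 and the maximality of $k$. By Lemmas 2 and 4, the lists $F^k_a$ and $F^k_b$ are images of the same word under the same morphism. They are equal, whatever the later blocks contain.
- If $k=m$ and $B_m$ does not contain $\mathsf{yes}$, both lists are empty.
- If $k=m$ and $B_m$ contains $\mathsf{yes}$, the lists are distinct rearrangements of each other, by Lemmas 2 and 4.

Next let $1\le n<k$. All monitors accept $B_{n+1}$, so $F^n_c=\varphi(\mathrm{val}_{\mathbf 1}(U^n_c))$. The two words to which $\varphi$ is applied are distinct rearrangements of each other. If $F^{n+1}_a=F^{n+1}_b$, it follows that $F^n_a=F^n_b$. If $F^{n+1}_a$ and $F^{n+1}_b$ are distinct and have the same length, then $\varphi$ is injective, so $F^n_a$ and $F^n_b$ are distinct rearrangements of each other.

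By downward induction, the two outputs are always rearrangements of each other. They differ exactly when $k=m$ and $B_m$ contains $\mathsf{yes}$. Since $D$ is infinite, such an input exists if and only if $M$ halts.

To reduce to two input tags, fix a surjection from $\{0,1\}^s$ onto the tags used above, for a suitable $s$. The programs read $s$ items as one, decoding the tag in their control and taking the value of the last item. An incomplete final group is ignored. Every original input is the decoding of some list, and the programs do not use the initial values of their data arguments. Hence equivalence is unaffected. ∎

**Corollary 1.** *No computable function of two inequivalent plain programs with four data arguments bounds the number of distinct data values needed to distinguish them.*

*Proof.* Such a bound, together with Proposition 2, would decide equivalence. ∎

### 5.3 Decidability with one data argument

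We use the following theorem, proved in [12] and going back to Cohen [7]. For each $s$, the ring $\mathbb Q[X_{i,j}:1\le i\le s,\ j\in\mathbb N]$ has no infinite strictly ascending chain of ideals that are closed under all strictly increasing renamings of the index $j$.

The same holds with $j\in\mathbb Q$, for ideals invariant under the order automorphisms of $\mathbb Q$. Indeed, an automorphism moves any given polynomial into the subring with natural indices, so an invariant ideal is determined by its intersection with that subring. The intersection is closed under increasing renamings, because each of them agrees with an automorphism on any finite set. We may also add a variable $Z$ without an index, since the resulting ring is the quotient that identifies a family of variables $Z_j$.

**Theorem 2.** *Equivalence of branching programs with one data argument is decidable, with order tests and any number of recursive calls allowed.*

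*Proof.* Take $D=\mathbb Q$, and merge the two programs into one with initial control values $q_1$ and $q_2$. Let $R$ be the polynomial ring over $\mathbb Q$ in the variables $Z$, $Y_{\gamma,d}$, $X_{q,d}$ and $X'_{q,d}$, for $\gamma\in\Gamma$, $q\in Q$ and $d\in D$. Put

$$\mu(\gamma,d)=\begin{pmatrix}Z&Y_{\gamma,d}\\0&1\end{pmatrix},\qquad N_{q,d}=\begin{pmatrix}X_{q,d}&X'_{q,d}\\0&1\end{pmatrix}.$$

Extend $\mu$ multiplicatively to lists. It is injective, because the upper right entry of $\mu((\gamma_1,d_1)\cdots(\gamma_s,d_s))$ is $\sum_i Z^{i-1}Y_{\gamma_i,d_i}$.

For an input item $\alpha$, define a ring endomorphism $\theta_\alpha$ of $R$. It fixes $Z$ and the $Y$ variables. Entrywise, it sends $N_{q,d}$ to the product obtained from the right-hand side of $f_q(\alpha w;d)$ by replacing items with their $\mu$-matrices and calls with their $N$-matrices. Let $\eta$ fix $Z$ and the $Y$ variables and send $N_{q,d}$ to $\mu(f_q(\varepsilon;d))$. Induction on the list gives

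$$\mu(f_q(\alpha_0\cdots\alpha_t;d))=\eta\,\theta_{\alpha_t}\cdots\theta_{\alpha_0}(N_{q,d}).$$

Let $G_t$ be the set of entries of all matrices $\theta_{\alpha_t}\cdots\theta_{\alpha_0}(N_{q_1,d}-N_{q_2,d})$, where $d$ is the value of $\alpha_0$. The programs agree on lists of length $t+1$ exactly when $\eta$ vanishes on $G_t$. The set $G_t$ is a finite union of orbits under order automorphisms. Representatives can be computed from the finitely many tag sequences and order types of such lists.

Let $I_t$ be the ideal generated by $G_0\cup\dots\cup G_t$. These invariant ideals form an ascending chain, so $G_{t+1}\subseteq I_t$ for some $t$. We can find such a $t$ by searching, in parallel for all $t$, for expressions of the representatives of $G_{t+1}$ as $R$-linear combinations of the generators of $I_t$.

For this $t$, every $\theta_\alpha$ maps $I_t$ into itself, so $I_t$ contains every $G_{t'}$. The programs are therefore equivalent if and only if they agree on lists of length at most $t+1$. This is a finite check on tag sequences and order types. ∎

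## 6 Related Work

The closest earlier result is the PSPACE algorithm of Alur and Černý [1]. Their programs also have list accumulators and further return values, which our lower bound does not need. Bojańczyk and Stefański [6] prove equivalence decidable for single-use transducers over infinite alphabets, another model with outputs of linear size. We are not aware of an earlier undecidability result for equivalence of total, one-way register programs whose results are combined only by concatenation.

Over finite alphabets, decidability extends much further. It holds for HDT0L systems [8], for copyful streaming string transducers [9], and for deterministic top-down tree-to-string transducers [16]. Theorem 1 shows that the last result fails once such transducers have data registers, even when they are total and their inputs are strings. Recent undecidability results for higher-order polyregular programs [4] and higher-order recursion schemes [18] concern models with function arguments. Our programs are first-order.

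Neven, Schwentick and Vianu [15] proved universality undecidable for nondeterministic register automata, and our use of data values to link consecutive configurations follows their technique. A branching program can print one item for each accepting run of such an automaton. This does not transfer their result to equivalence, because the program cannot test whether a returned list is empty, and equality of run counts is decidable [5]. Section 3 supplies the missing conjunction.

Computing conjunctions with commutators is familiar from Barrington's theorem [2]. Boolean combinations of word equations can be expressed using additional existentially quantified unknowns [13], which a deterministic program has no means to choose. The morphism $h$ is a padded form of the Thue–Morse morphism. Assigning one automaton to each tape cell is Kozen's idea [14], and using each stage to check a larger one resembles Stockmeyer's yardstick construction [17].

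We claim no new method in Theorem 2. It combines the polynomial-ideal approach of [16, 3] with the chain condition of [7, 12]. Ghosh and Lasota [10] and Ghosh and Lopez [11] develop this combination for automata over infinite alphabets.

## 7 Conclusions

Over unbounded data, a second recursive call takes equivalence of list programs from PSPACE to undecidable, although reachability remains in PSPACE. The undecidability lies entirely in the order of the output, since the two constructed programs always return the same multiset of items.

Two questions remain open. The first is equivalence with two or three data arguments: our construction needs two for the running monitor and two for the monitor being prepared. The second is equivalence for programs that make only polynomially many calls in total, such as nested loops of fixed depth with several data arguments. Our reduction branches unboundedly often along a path and does not cover that case.
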